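# HYPOTHESIS TESTING WITH A FINITE CLOCK

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Independent observations have common law $P_0$ or $P_1$. The likelihood ratio has essential supremum $A$ and essential infimum $1/B$, where $1<B\le A<\infty$. The data are kept in an $m$-valued statistic, $m\ge2$. Its updating rule, which may be randomized, is selected by the moves of a *clock*, that is, an $N$-state Markov chain independent of the data.

We show that, for equal priors, the reciprocal of the optimal long-run probability of error is $(AB)^{((m-2)N+1)/2}$ to within an additive $2A$. Statistic and clock together are therefore worth $(m-2)N+2$ states of ordinary memory. If the clock is deterministic, the reciprocal is only $A^{(m-2)N/2}$, up to factors independent of $N$. Thus for fixed $m\ge3$ and large $N$, a suitably erratic clock is exponentially better than any exact one, and when $A=B$ it doubles the error exponent. No gain in the exponent is possible if $o(N)$ states meet all the cycles of the clock.

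**1. Introduction and discussion of clocks.** Let $X_1,X_2,\dots$ be iid with law $P_0$ under $H_0$ and $P_1$ under $H_1$. We assume throughout that these laws are distinct and mutually absolutely continuous, and that, with $\ell=dP_1/dP_0$, the numbers

$$A=\operatorname{ess\,sup}\ell,\qquad B=\operatorname{ess\,sup}\,(1/\ell),\qquad \gamma=AB$$

are finite. Both $A$ and $B$ exceed 1. We label the hypotheses so that $A\ge B$.

Cover [3] proved that a four-valued statistic, updated by $T_{n+1}=f_n(T_n,X_{n+1})$, can drive both error probabilities to zero. Koplowitz [5] reduced four to three. In the last section of [3], Cover observes that his algorithm splits into a finite part, which sees the data, and an unbounded part, which supplies the rules $f_n$. Hellman and Cover [4] found the optimal error when the second part is absent. Our question is what the second part is worth when it is present but finite.

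An *$(m,N)$-algorithm* consists of a homogeneous Markov chain $C_n\in\{1,\dots,N\}$ independent of the observations, a statistic $T_n\in\{1,\dots,m\}$ obeying

$$T_{n+1}=f(C_n,C_{n+1},T_n,X_{n+1}), \tag{1.1}$$

and a decision $d(C_n,T_n)\in\{H_0,H_1\}$. The initial values are fixed, and $f$ and $d$ may use fresh independent randomization. Note that the statistic is told which move the clock makes. Thus (1.1) is the general time-invariant machine on pairs $(C,T)$ in which the transition law of $C$ involves neither $T$ nor the observation. The clock is *deterministic* if $C_{n+1}$ is a function of $C_n$. This case includes all rules $f_n$ of period $N$.

Since $(C_n,T_n)$ is a finite Markov chain, the limits

$$\alpha=\lim_n\frac1n\sum_{k=1}^n P_0\{d(C_k,T_k)=H_1\},\qquad \beta=\lim_n\frac1n\sum_{k=1}^n P_1\{d(C_k,T_k)=H_0\}$$

exist. Let $P^*(m,N)$ be the infimum of $P_e=(\alpha+\beta)/2$ over all $(m,N)$-algorithms. Let $P^{\det}(m,N)$ be the infimum over those with a deterministic clock. The theorem of [4] is

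$$1/P^*(m,1)=1+\gamma^{(m-1)/2}. \tag{1.2}$$

Later work on time-invariant machines treats deterministic updating [1] and adversarial observations [6]. As the survey [2] points out, a clock can always be absorbed into the memory. By (1.2) this gives $1/P^*(m,N)\le 1+\gamma^{(mN-1)/2}$, which is the best earlier bound we know for general $m$ and $N$.

Write $K=(m-2)N$. We shall prove that, for all $m\ge2$ and $N\ge1$,

$$1+\gamma^{(K+1)/2}\ \le\ 1/P^*(m,N)\ \le\ 2A+\gamma^{(K+1)/2}, \tag{1.3}$$

$$1+B^{1/2}A^{(K+1)/2}\ \le\ 1/P^{\det}(m,N)\ \le\ 2A+B^{m}A^{(K+1)/2}. \tag{1.4}$$

An example shows where the difference comes from. Let a coin have bias $p=1-q$, and use the clock, as in [3], to time a run of heads. With an exact clock, each clock state contributes a factor $p$ to the probability of completing the run. Now let the clock advance only with probability $\varepsilon$ per toss, and require the run to continue while the clock hesitates. The factor becomes

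$$\frac{\varepsilon p}{1-(1-\varepsilon)p}\sim\varepsilon\,\frac pq\qquad(\varepsilon\to0).$$

The $\varepsilon$ is common to both hypotheses and cancels from the likelihood ratio. Each state of the erratic clock therefore measures $p/q$, where a state of the exact clock measured only $p$.

The main work is to show that nothing better can be done with either kind of clock. Section 2 proves (1.3). Section 3 proves (1.4), as a case of a bound in terms of the cycles of the clock. Our constructions combine the run tests of [3] with the rare departures from extreme states used in [4]. The proof of Theorem 1 develops the idea of [4] that one state accounts for a factor of at most $\gamma$ in likelihood ratio. It also uses geometric stopping, which appears in Wilson's model of bounded memory [8].

**2. Learning with an arbitrary finite clock.** We shall follow the Bayes risk for all priors at once. Let a statistic $T$ take at most $m$ values, with laws $\mu_0,\mu_1$ having the same support. On this support put $L(t)=\mu_1(t)/\mu_0(t)$. For $\tau>0$, let $r(\tau)$ be the least value of $\beta+\tau\alpha$ among tests based on $T$. Let $r^+(\tau)$ be the same quantity for tests based on $T$ and one new observation. Then

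$$r(\tau)=\sum_t\mu_0(t)\min\{L(t),\tau\},\qquad r^+(\tau)=\sum_t\mu_0(t)\,E_0\min\{L(t)\ell,\tau\}. \tag{2.1}$$

Both functions are concave. Put

$$\omega(\tau)=\min\{\tau,1\},\qquad \varphi(\tau)=\min\{\tau/A,\,1/B\},$$

so that $r^+\le r\le\omega$ and $\varphi<\omega$.

List the support of $T$ in nondecreasing order of $L$, and call all values but the first and last *inner*. There are at most $m-2$ of them.

**Lemma.** (a) *If $r^+(\tau)<\min\{r(\tau),\varphi(\tau)\}$, then $L(t)/B<\tau<AL(t)$ for some inner value $t$.*

(b) *If $g$ is affine and $r>g$ on $[\tau/A,\tau B]$, then $r^+(\tau)>g(\tau)$.*

*Proof.* (a) Since $1/B\le\ell\le A$ and $E_0\ell=1$, the $t$-th terms of the two sums in (2.1) agree unless $L(t)/B<\tau<AL(t)$. Hence some $t$ satisfies these inequalities.

If $t$ were the first value, every $t'$ would have $L(t')>\tau/A$. Then $\min\{L(t')\ell,\tau\}\ge\tau\ell/A$, and $r^+(\tau)\ge\tau/A$. If $t$ were the last value, every $t'$ would have $\tau>L(t')/B$. Then $\min\{L(t')\ell,\tau\}\ge L(t')/B$, and $r^+(\tau)\ge1/B$. Both conclusions contradict $r^+(\tau)<\varphi(\tau)$.

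(b) By (2.1), $r^+(\tau)=E_0[\ell\, r(\tau/\ell)]>E_0[\ell\, g(\tau/\ell)]=g(\tau)$. ∎

**Theorem 1.** *Every $(m,N)$-algorithm with $\alpha<1/A$ and $\beta<1/B$ satisfies*

$$(1-A\alpha)(1-B\beta)\le\gamma^{K+1}\alpha\beta. \tag{2.2}$$

*Proof.* Discard the clock states that cannot be reached. We begin with a perturbation which makes ergodicity assumptions unnecessary. Fix $0<\eta<1$ and put $\delta=\eta^2$. After each update, independently and with probability $\delta$, reset $T$ to its initial value, leaving the clock alone. Take the decision at an independent time $M$ with $\Pr\{M=n\}=\eta(1-\eta)^n$, $n\ge0$.

The probability of a reset by time $M$ is at most $\delta EM\le\eta$. Since Cesàro convergence implies Abel convergence, the error probabilities of this decision tend to $\alpha$ and $\beta$ as $\eta\to0$. It is thus enough to prove (2.2) for the perturbed errors. We again call them $\alpha,\beta$, and we take $\eta$ so small that $\alpha<1/A$ and $\beta<1/B$. The two laws of $(C_M,T_M)$ have the same support, so $\alpha=0$ would force $\beta=1$, and $\beta=0$ would force $\alpha=1$. Hence $\alpha,\beta>0$.

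Let $r_c$, $r_c^+$ and $L_c$ refer to the conditional laws of $T_M$ given $C_M=c$. The law of $C_M$ is the same under both hypotheses, so $\beta+\tau\alpha$ is at least an average of the numbers $r_c(\tau)$. In particular,

$$\min_c r_c(\tau)\le\beta+\tau\alpha. \tag{2.3}$$

Write $c'\to c$ if the clock moves from $c'$ to $c$ with positive probability. We claim that

$$r_c(\tau)\ \ge\ \delta\,\omega(\tau)+(1-\delta)\min_{c'\to c}r^+_{c'}(\tau), \tag{2.4}$$

where an empty minimum is read as $\omega(\tau)$. To see this, split the event $\{C_M=c\}$ into the following cases. Their conditional probabilities do not depend on the hypothesis.

- Either $M=0$ or the last step was a reset. This case has conditional probability at least $\delta$. Here $T_M$ is constant, so its risk is $\omega$.
- The last step was not a reset, and $C_{M-1}=c'$ for a given $c'\to c$. Given $M\ge1$, the time $M-1$ has the law of $M$. Hence $T_{M-1}$ has the laws that define $r_{c'}$. As $T_M$ is a randomized function of $(T_{M-1},X_M)$, its risk is at least $r^+_{c'}$.

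Revealing which case occurred cannot increase the risk, and $r^+_{c'}\le\omega$. This proves (2.4).

Consider now the interval

$$I=\{\tau>0:\ \beta+\tau\alpha<\varphi(\tau)\}=\Big(\frac{A\beta}{1-A\alpha},\ \frac{1-B\beta}{B\alpha}\Big).$$

If $I$ is empty, then $(1-A\alpha)(1-B\beta)\le\gamma\alpha\beta$ and we are done. Otherwise, writing $|\cdot|$ for Lebesgue measure in the variable $\log\tau$,

$$|I|=\log\frac{(1-A\alpha)(1-B\beta)}{\gamma\alpha\beta}. \tag{2.5}$$

For each clock state $c$ and each of its inner values $t$, put

$$V(c,t)=\big(L_c(t)/B,\ AL_c(t)\big).$$

There are at most $K$ such intervals, and each has measure $\log\gamma$.

Fix $\tau\in I$, and let $c$ minimize $r_c(\tau)$. By (2.3), $r_c(\tau)<\varphi(\tau)<\omega(\tau)$. By (2.4), some $c'\to c$ then has

$$r^+_{c'}(\tau)<r_c(\tau)\le\min\{r_{c'}(\tau),\varphi(\tau)\}.$$

Part (a) of the Lemma puts $\tau$ in some $V(c',t)$. Therefore $|I|\le K\log\gamma$, which by (2.5) is (2.2). ∎

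We turn to the construction. A *ring with $\nu$ slow states*, $0\le\nu\le N$, is a clock which starts at 1 and passes through $1,\dots,N$ cyclically. At each of $\nu$ chosen states it advances with probability $\varepsilon$ and otherwise pauses. At the other states it always advances. (If $N=1$, the randomization in $f$ decides whether a step counts as a pause.) For $\nu=0$ the ring is deterministic.

**Theorem 2.** *Let $0\le\nu\le N$, and let $\alpha_0,\beta_0\in(0,1)$ satisfy*

$$(1-\alpha_0)(1-\beta_0)<A^{K+1}B^{(m-2)\nu+1}\alpha_0\beta_0. \tag{2.6}$$

*Then some $(m,N)$-algorithm, whose clock is a ring with $\nu$ slow states and whose decision depends on $T_n$ alone, has $\alpha<\alpha_0$ and $\beta<\beta_0$.*

*Proof.* For small $\zeta>0$, let $S=\{\ell>A-\zeta\}$ and $R=\{1/\ell>B-\zeta\}$. Let $u,v\in(0,1)$. Decide $H_1$ exactly when $T=m$. Call the values $2,\dots,m-1$ *counting values*, and call the advance from $N$ to 1 a *wrap*. With $X$ the current observation, $T$ changes only as follows.

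1. At a pause, a counting value falls to 1 if $X\in R$.
2. At any advance, a counting value falls to 1 if $X\notin S$.
3. At a wrap with $X\in S$, a counting value increases by one, and the value 1 becomes 2 with probability $u$.
4. At a wrap with $X\in R$, the value $m$ becomes 1 with probability $v$.

Fix a hypothesis, and let $s$ and $\rho$ be the probabilities of $S$ and $R$. Both are positive. A counting value survives the pauses at one slow state with probability

$$w=\sum_{k\ge0}\varepsilon(1-\varepsilon)^k(1-\rho)^k=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\rho}.$$

It survives a whole revolution, and so increases by one, with probability $h=s^Nw^\nu$.

The values of $T$ just after the wraps form an irreducible Markov chain. Let $\pi$ be its stationary law, and let $j$ be the stationary probability that a wrap moves $T$ from 1 to 2. The balance equations give

$$\pi_t=jh^{t-2}\quad(2\le t\le m-1),\qquad \pi_m v\rho=jh^{m-2}.$$

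The probability that $T=1$ just before a wrap lies between $\pi_1$ and $1-\pi_m$. Hence $us\pi_1\le j\le us(1-\pi_m)$. Moreover

$$\pi_1\ge1-\pi_m-(m-2)j\ge(1-\pi_m)\big(1-(m-2)u\big).$$

It follows that, as $u,v\to0$ with $u/v$ fixed,

$$\frac{\pi_m}{1-\pi_m}\ \longrightarrow\ \frac uv\cdot\frac{s^{K+1}w^{(m-2)\nu}}{\rho}. \tag{2.7}$$

The decision changes only at wraps. The lengths of the revolutions are iid with finite mean, and each is independent of the value of $T$ at its start. So the long-run frequency of the decision $H_1$ is $\pi_m$.

Let $O_i$ be the right side of (2.7) under $H_i$. Letting $\varepsilon\to0$ and then $\zeta\to0$, we obtain $O_1/O_0\to A^{K+1}B^{(m-2)\nu+1}$. By (2.6) we may fix $\zeta$ and $\varepsilon$, and then $u/v$, so that

$$O_0<\frac{\alpha_0}{1-\alpha_0},\qquad O_1>\frac{1-\beta_0}{\beta_0}.$$

Taking $u$ and $v$ small completes the proof. ∎

With $\alpha_0=\beta_0$, the cases $\nu=N$ and $\nu=0$ give the left inequalities in (1.3) and (1.4).

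For the right inequalities, suppose that (2.2) is known with some constant $\Gamma$ in place of $\gamma^{K+1}$. If $P_e<1/(2A)$, then $\alpha<1/A$ and $\beta<1/B$, and so

$$(1-2AP_e)^2\le1-2AP_e\le(1-A\alpha)(1-B\beta)\le\Gamma P_e^2.$$

Consequently

$$1/P_e\le2A+\Gamma^{1/2}, \tag{2.8}$$

and this is trivially true if $P_e\ge 1/(2A)$. Taking $\Gamma=\gamma^{K+1}$ completes the proof of (1.3).

**3. The case of a clock with few cycles.** The interval $V(c,t)$ reaches a factor $A$ above $L_c(t)$ and a factor $B$ below it. The slow ring makes use of the whole interval. We now show that with a deterministic clock, a state can on average account for little more than a factor $A$.

The idea is to compare the risk curve with a fixed concave polygon as the clock goes round. Above each side of the polygon, the thresholds at which the risk has stayed larger form an interval. In one step its left end can advance by a factor $A$ and its right end can retreat by a factor $B$. One state can serve two such ends only near a corner of the polygon or where the ends meet, and there are few such places.

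**Theorem 3.** *Suppose that $\nu$ clock states meet every directed cycle, loops included, in the transition graph of the reachable clock states. If $\alpha<1/A$ and $\beta<1/B$, then*

$$(1-A\alpha)(1-B\beta)\le A^{K+1}B^{2(m-1)\nu+2}\,\alpha\beta. \tag{3.1}$$

*Proof.* Make the perturbation used for Theorem 1 and keep its notation. We may assume that $I$ is nonempty. Fix a nondegenerate compact interval $I_0\subset I$.

Let $F$ be the given set of clock states. The graph on the remaining states is acyclic. We may therefore number the states, those of $F$ first, so that $c'<c$ whenever $c'\to c$ and $c\notin F$.

*The polygon.* On $I_0$ define

$$\psi(\tau)=\min\Big\{\beta+\tau\alpha,\ \min_{c\in F}r_c(\tau)\Big\},\qquad \kappa=\delta\min_{I_0}(\omega-\varphi)>0,\qquad g=\psi-\kappa.$$

By (2.1), each $r_c$ is the minimum of at most $m+1$ affine functions, one for each place at which the ordered list of values can be cut. Two of these functions are $1$ and $\tau$. They play no part in $\psi$, because $\psi<\varphi<\omega$ on $I_0$. Thus $I_0$ can be divided into at most

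$$D=(m-1)\nu+1$$

intervals, which we call *sides*, on each of which $g$ is affine in $\tau$.

*The first crossing.* For $\tau\in I_0$ we have the implication

$$r_c(\tau)\le\psi(\tau)\ \Longrightarrow\ r^+_{c'}(\tau)\le g(\tau)\ \text{ for some } c'\to c. \tag{3.2}$$

Indeed, let $y$ denote the minimum in (2.4). If $r_c\le\psi$ at $\tau$, then $(1-\delta)(\psi-y)\ge\delta(\omega-\psi)\ge\kappa$ there. So $y\le g(\tau)<\omega(\tau)$, and in particular the minimum is not empty.

By (2.3) and the definition of $\psi$, the premise of (3.2) holds for at least one $c$. We may therefore define

$$\sigma(\tau)=\min\{c:\ r_c^+(\tau)\le g(\tau)\}.$$

We next note that

$$\sigma(\tau)\ge c\ \Longrightarrow\ r_c(\tau)>g(\tau). \tag{3.3}$$

For $c\in F$ this holds because $r_c\ge\psi>g$. For $c\notin F$, every $c'\to c$ has $c'<\sigma(\tau)$ and hence $r^+_{c'}(\tau)>g(\tau)$. Then (3.2) gives $r_c(\tau)>\psi(\tau)$.

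Taking $c=\sigma(\tau)$ in (3.3), we get $r_c^+(\tau)\le g(\tau)<\min\{r_c(\tau),\varphi(\tau)\}$. By part (a) of the Lemma,

$$\tau\in V(\sigma(\tau),t)\quad\text{for some inner value } t. \tag{3.4}$$

*The shrinking intervals.* For a side $J$, let $J_c=\{\tau\in J:\sigma(\tau)\ge c\}$. This is the subset of $J$ on which the concave functions $r^+_{c'}-g$, $c'<c$, are all positive. It is therefore an interval. These intervals decrease from $J_1=J$ to the empty set.

From here on we regard all sets, and the function $\sigma$, in the variable $x=\log\tau$. Put $a=\log A$ and $b=\log B$, so that $0<b\le a$. By (3.3) and part (b) of the Lemma,

$$[x-a,\,x+b]\subset J_c\ \Longrightarrow\ x\in J_{c+1}. \tag{3.5}$$

Let $c^*=c^*(J)$ be the least $c$ with $|J_c|\le a+b$. If $c<c^*$, then (3.5) shows that $J_{c+1}$ is nonempty. It also shows that $J_c\setminus J_{c+1}$ consists of a part to the left of $J_{c+1}$, of length at most $a$, and a part to the right, of length at most $b$. In particular $J_{c^*}$ is nonempty. Let $z_J$ be its left endpoint.

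*The count.* Delete from $I_0$ the interval $[z_J,z_J+b]$ for each side $J$. Delete also $[z,z+b]$ for each point $z$ at which two sides meet. At most $2D-1$ intervals are deleted. Call the remainder $G$. By (3.4), $G$ is covered by the at most $K$ sets

$$W(c,t)=\{x\in G\cap V(c,t):\ \sigma(x)=c\}.$$

We claim that each has measure at most $a$. If $V(c,t)$ contains a deleted interval, this is clear, since $|V(c,t)|=a+b$. Otherwise no deleted interval lies between two points of $W(c,t)$. Then $W(c,t)$ is contained in a single side $J$, and lies wholly to the left or wholly to the right of $[z_J,z_J+b]$. There are two cases.

- If $c\ge c^*$, then $W(c,t)\subset J_{c^*}\setminus[z_J,z_J+b]$, which has measure at most $a$.
- If $c<c^*$, then $W(c,t)\subset J_c\setminus J_{c+1}$. As $z_J$ lies in the closure of $J_{c+1}$, the set $W(c,t)$ meets only one of the two parts of this difference. Its measure is at most $\max\{a,b\}=a$.

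This proves the claim, and hence

$$|I_0|\le Ka+(2D-1)b=Ka+\big(2(m-1)\nu+1\big)b.$$

Let $I_0$ increase to $I$ and apply (2.5). This gives (3.1) for the perturbed errors, and letting $\eta\to0$ finishes the proof. ∎

A deterministic clock has exactly one reachable cycle, so we may take $\nu=1$. Then (2.8) with $\Gamma=A^{K+1}B^{2m}$ completes the proof of (1.4). For fixed $m$ we conclude that

$$\lim_{N\to\infty}\frac1N\log\frac1{P^*(m,N)}=\frac{m-2}2\log (AB),\qquad \lim_{N\to\infty}\frac1N\log\frac1{P^{\det}(m,N)}=\frac{m-2}2\log A .$$

By Theorem 3 and (2.8), clocks with $\nu=o(N)$ cannot exceed the second exponent, however they are randomized. By Theorem 2, when $m\ge3$, any fixed positive fraction of slow states suffices to exceed it.

**Example 1.** Let a coin have bias $p\in(\tfrac12,1)$ under $H_1$ and bias $q=1-p$ under $H_0$, so that $A=B=p/q$. Here the order of magnitude in (1.4) is attained with no randomization at all, by opposed runs as in [3] and [1].

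Suppose $K\ge2$, put $k=\lfloor K/2\rfloor$, and use the deterministic ring. List the pairs $(t,c)$ with $2\le t\le m-1$ lexicographically. Consecutive pairs have consecutive clock values modulo $N$, so they can count a run. Give the first $k$ pairs to a test which leads from $T=1$ to $T=m$ on $k+1$ successive heads. Give the next $k$ pairs to a test which leads from $m$ to 1 on $k+1$ successive tails. A test is tried whenever $T$ is at its origin and the clock moves to the clock value of its first pair. A wrong toss returns $T$ to the origin at once. Decide $H_0$ when $T=1$ and during the first test, and decide $H_1$ otherwise.

Under $H_0$, trials of the first test start at least $N$ steps apart. A spell of correct decisions therefore has mean length at least $N(q^{-k-1}-1)\ge\tfrac12Nq^{-k-1}$. A trial of the second test, with the wait before it, takes at most $N+k\le\tfrac12mN$ steps. A spell of wrong decisions therefore has mean length at most $\tfrac12mNp^{-k-1}$. The spells form an alternating renewal process, and the same estimates hold under $H_1$ with the tests exchanged. Hence

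$$\alpha,\ \beta\ \le\ mA^{-k-1}\le mA^{-(K+1)/2}.$$

By (1.4), no algorithm with a deterministic clock improves on this by more than a factor depending on $m$ and $p$. By (1.3), a random clock of the same size achieves an error below $A^{-(K+1)}$.

**Example 2.** Consider the composite problem of [3], $p>p_*$ against $p<p_*$, for a coin of bias $p=1-q\in(0,1)$. Put $q_*=1-p_*$. In the construction of Theorem 2, take $S=\{\text{heads}\}$, $R=\{\text{tails}\}$ and $\nu=N$. Choose $u/v$ so that the right side of (2.7) is 1 at $p=p_*$. As $u,v\to0$ and then $\varepsilon\to0$, the long-run odds of deciding $p>p_*$ tend, for every $p$, to

$$\Big(\frac{p\,q_*}{q\,p_*}\Big)^{K+1}.$$

The ratio of these odds at any two biases is the constant $\gamma^{K+1}$ of Theorem 1 for that pair. One family of algorithms thus serves all pairs at once.

**4. Concluding remarks.** Of the $mN$ states of the combined machine, about two per clock state are spent in holding the current opinion. Each of the others is worth a factor $AB$ with a suitable random clock. With a deterministic clock and large $N$, each is worth on average only $A$.

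For $m=2$ no states are left over, and Theorem 1 reduces to $A\alpha+B\beta\ge1$ for every $N$. Applied to a clock which counts to $n$ and then freezes the memory, this bounds the errors of any two-valued time-varying algorithm at time $n$. It recovers the known failure of two states for bounded likelihood ratios [5], [7].

When $P_0$ is nonatomic, Lyapunov's convexity theorem replaces the randomizations $u$ and $v$ by subsets of $S$ and $R$. In that case (1.4) also holds for wholly deterministic algorithms. For laws with atoms, apart from Example 1, we have not determined the best exponent when randomization is forbidden in the updating rule as well as in the clock. Nor have we determined the exact additive term in (1.3) or the exact factor in (1.4). Finally, as in [4], the criterion is the long-run error, and the nearly optimal algorithms above approach it very slowly.

**REFERENCES**

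[1] Berg, T., Ordentlich, O. and Shayevitz, O. (2020). Binary hypothesis testing with deterministic finite-memory decision rules. *Proc. IEEE Int. Symp. Inform. Theory.* arXiv:2005.07445.

[2] Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

[3] Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

[4] Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

[5] Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Trans. Inform. Theory* **21** 44–46.

[6] Managoli, M. A. and Prabhakaran, V. M. (2026). Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

[7] Papastavrou, J. D. and Athans, M. (1992). Distributed detection by a large team of sensors in tandem. *IEEE Trans. Aerospace Electron. Systems* **28** 639–653.

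[8] Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica* **82** 2257–2294.
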